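# Truncated Newton Methods Can Converge to a Singular Strict Saddle Point from an Open Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large-scale second-order methods often look for negative curvature only in the conjugate gradient iteration that computes the Newton direction. We show that this can fail even from a random starting point. We work in exact arithmetic, in dimension $n\ge4$, with a forcing term that behaves like a nonnegative rational power of the gradient norm. We construct a coercive polynomial with exactly two critical points: a global minimizer, and a strict saddle point with singular Hessian. From every point of a prescribed spherical shell, the truncated Newton iteration converges to the saddle point without meeting nonpositive curvature. Gradient descent with a small fixed step reaches the minimizer from almost every such point.

Provided that small positive curvature is not truncated, the result covers line search Newton–CG, with or without a dwindling filter, and the Steihaug–Toint method with a large enough initial radius. We prove local versions for Krylov cubic regularization with a fixed weight and, with the square-root forcing term, for directions shortened to be gradient-related. In the last case a quartic suffices, and the attraction survives every small smooth perturbation that keeps the critical point singular.

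**Keywords:** truncated Newton method, conjugate gradient method, negative curvature direction, strict saddle point, random initialization.

**MSC(2020):** 65K05, 90C26, 90C30

## 1 Introduction

The subject of this paper is the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is twice continuously differentiable, with gradient $g$ and Hessian $H$. The norm is Euclidean, a subscript $k$ denotes evaluation at the iterate $x_k$, and $m_k(x_k+s)=f_k+g_k^\top s+\frac12s^\top H_ks$. A critical point is a *strict saddle point* if its Hessian has a negative eigenvalue. It is *singular* if its Hessian is singular.

Second-order line search methods [10, 16, 17] exclude such points by means of two directions. The first is gradient-related,

$$s_k^\top g_k\le-c_1\|g_k\|^2,\qquad\|s_k\|\le c_2\|g_k\|.\tag{1.2}$$

The second is a nonascent direction $d_k$ of nonpositive curvature such that

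$$d_k^\top H_kd_k\to0\quad\Longrightarrow\quad\min[0,\lambda_{\min}(H_k)]\to0.\tag{1.3}$$

Chen and Sun [3] combine this framework with a dwindling multidimensional filter, and their convergence theory assumes (1.2) and (1.3). Their implementation takes both directions from one planar conjugate gradient (CG) iteration [7]. That iteration starts from $g_k$ and ends when the relative residual is about $\min(0.1,\|g_k\|^{1/2})$. The line search method of Dembo and Steihaug [4] and the trust-region methods of [9, 21, 22] draw on the same Krylov spaces.

It is well known that these spaces miss negative curvature when $g_k$ is orthogonal to the relevant eigenvectors. Such orthogonality looks like an accident that a random starting point should prevent. Gradient descent supports this expectation: with a small fixed step it avoids all strict saddle points, singular or not, from almost every starting point [15, 19]. Musat and Boumal [18] extend this to a modified backtracking rule. Can a random start likewise replace (1.3) in a truncated Newton method?

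The guarantees we know for Krylov methods use additional ingredients. Royer, O'Neill and Wright [20] call a separate eigenvalue routine. Zeng, Liu, Ouyang and Milzarek [23] prove avoidance for a MINRES method under further assumptions. The closest work is that of Dragomir, Jiang, Sun and Boumal [5], who randomize every CG solve of a modified trust-region method and assume nonsingular critical points. On the negative side, a smooth function can be glued together so that one step lands exactly on a saddle point [18, Remark 6]. That example is not analytic, and its saddle point is locally unstable. Gradient descent can also be very slow to leave saddle points [6], although it does leave them.

We answer the question in the negative by showing that a strict saddle point can be locally attracting on an open set. The results hold in exact arithmetic for $n\ge4$, and the saddle points are singular.

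- For forcing terms proportional to $\|g_k\|^\theta$, with $\theta\ge0$ rational, a finite Taylor polynomial at the saddle point forces an open set of starting points to converge to it (Theorem 4.2).
- The objective can be a coercive polynomial whose only other critical point is its global minimizer. The open set can contain any prescribed spherical shell about the saddle point (Theorem 4.3).
- Enforcing (1.2) by shortening the direction does not help. For $\theta=\frac12$ the attraction then needs only one equality, $\det H=0$, at the critical point (Theorem 5.1).
- Krylov cubic regularization with a fixed weight can be attracted in the same way (Theorem 5.2).

Section 2 explains the mechanism and proves two lemmas on CG. Section 3 states the algorithm, and Section 4 contains the main theorems. The two safeguards are treated in Section 5, and Section 6 concludes.

## 2 Conjugate gradients near a singular saddle point

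For the system $Hs=-g$, CG starts from $s^{(0)}=0$, $r_0=g$, $p_0=-g$ and computes

$$\alpha_j=\frac{\|r_j\|^2}{p_j^\top Hp_j},\quad s^{(j+1)}=s^{(j)}+\alpha_jp_j,\quad r_{j+1}=r_j+\alpha_jHp_j,\quad p_{j+1}=-r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}p_j.$$

### 2.1 Motivation

**Example 2.1.** *Let $f(t,u)=t^3/3-u^2/2$. On the ray $t>0$, $u=0$, CG ends after one step and halves $t$. The iterates converge to a strict saddle point, and no negative curvature is seen. The ray is strongly repelling, however, since an infinitesimal $u$ is multiplied by $1+1/(2t)$.*

This repulsion has a general cause. As long as the curvatures $p_j^\top Hp_j$ are positive, $r_j=\pi_j(H)g$ for a polynomial $\pi_j$ with positive roots and $\pi_j(0)=1$. Hence CG amplifies every component of $g$ that belongs to a negative eigenvalue. This amplification drives the escape in [5].

We overcome it in two stages. First, we bend the ray into a curve, so that the nonlinearity of $f$ cancels the amplified components along it. Second, we use the dependence of $\pi_j$ on $g$ as a feedback. A displacement from the curve changes the CG coefficients, and we arrange that the resulting linear response is nilpotent. Displacements may then grow for two iterations, but to first order they vanish at the third.

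The derivative of the CG map is studied in [11], and linear convergence of Newton's method at singular points is surveyed in [12]. Nilpotent feedback is the principle of deadbeat control.

### 2.2 A nilpotent response

For a nonsingular symmetric matrix $A$ of order $n-1$ and a vector $v$ with $v^\top Av>0$, put

$$\alpha_A(v)=\frac{v^\top v}{v^\top Av},\qquad R_A(v)=v-\alpha_A(v)Av,\qquad M(A,v)=A^{-1}R_A'(v)A^2,$$

where $R_A'$ is the derivative in $v$. Thus $R_A(v)$ is the residual after one CG step. Note that $R_A(cv)=cR_A(v)$ for $c\ne0$.

Let $\mathcal L$ be the space of matrices $\operatorname{diag}(\hat L,\ell I_{n-4})$ with $\hat L\in\mathbb R^{3\times3}$ and $\ell\in\mathbb R$. The second block is absent if $n=4$. We call $(A,v)$ *admissible* if $A\in\mathcal L$ is symmetric and $v\in\mathbb R^3\times\{0\}$. In that case $M(A,v)\in\mathcal L$. Define

$$A_*=\operatorname{diag}\left(\begin{pmatrix}1&\beta&0\\ \beta&1&\beta\\0&\beta&1\end{pmatrix},I_{n-4}\right),\qquad\beta=\frac34,$$

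and let $v_*$ be a positive multiple of the first coordinate vector $e_1$. The matrix $A_*$ is nonsingular and has exactly one negative eigenvalue, $1-3\sqrt2/4$. Moreover

$$v_*^\top A_*v_*>0,\qquad\|R_{A_*}(v_*)\|=\tfrac34\|v_*\|.\tag{2.1}$$

**Lemma 2.2.** *There is an orthonormal basis of $\mathbb R^3$ with the following properties. Let $\mathcal N\subset\mathcal L$ consist of the matrices whose first block is strictly upper triangular in this basis and whose second block is zero.*

(i) *$M_*=M(A_*,v_*)$ belongs to $\mathcal N$.*

(ii) *The range $\mathcal V$ of the differential of $M$ at $(A_*,v_*)$, over admissible variations, satisfies $\mathcal V+\mathcal N=\mathcal L$.*

(iii) *For small $\varepsilon>0$ there is an admissible pair $(A_\varepsilon,v_*)$ such that every eigenvalue of $M(A_\varepsilon,v_*)$ equals $\varepsilon$, and $A_\varepsilon\to A_*$ as $\varepsilon\to0$.*

*Proof.* If the second block of $A$ is $\ell I$, that of $M$ is $\ell(1-\alpha_A(v)\ell)I$. At the base point this block vanishes and has derivative $-I$ in $\ell$. The first block does not depend on $\ell$. It therefore suffices to treat $n=4$, keeping $\alpha_A(v_*)=1$ in (iii). By homogeneity we may take $v_*=e_1$.

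Consider the family

$$A=\begin{pmatrix}1&\beta&0\\ \beta&1+\xi&d\\0&d&1+\nu\end{pmatrix}.$$

Here $\alpha_A(e_1)=1$ and $\nabla\alpha_A(e_1)=-2\beta e_2$, so

$$R_A'(e_1)=I-A+2\beta Ae_1e_2^\top=\begin{pmatrix}0&\beta&0\\-\beta&2\beta^2-\xi&-d\\0&-d&-\nu\end{pmatrix}.$$

The matrix $M(A,e_1)$ is similar to $B=AR_A'(e_1)$. Let $\chi=(\chi_1,\chi_2,\chi_3)$ list the trace, the sum of the principal $2\times2$ minors, and the determinant. Then

$$\chi_3(B)=-\beta^2\nu\det A.$$

For $\nu=0$, put $k=(\beta,1+\xi,d)^\top$. The columns of $B$ are

$$-\beta k,\qquad(2\beta^2-\xi)k+(\beta,\ \beta^2-d^2,\ -d)^\top,\qquad-dk.$$

Consequently, for $\nu=0$,

$$\chi_1(B)=(2\beta^2-\xi)(1+\xi)-2d^2,\qquad\chi_2(B)=(\beta^2-d^2)(1+\xi-\beta^2-d^2).$$

All three invariants vanish at $(\xi,d,\nu)=(0,\beta,0)$, where $B$ has rank two. Hence $M_*$ is similar to a single nilpotent Jordan block, and its Schur form gives (i).

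At the same point, the Jacobian of $\chi(B)$ with respect to $(\xi,d,\nu)$ is triangular. Its diagonal entries are $2\beta^2-1$, $2\beta(2\beta^2-1)$ and $\beta^2(2\beta^2-1)$, which are nonzero. The inverse function theorem gives (iii). We also see that the differential $d\chi$ at $M_*$ maps $\mathcal V$ onto $\mathbb R^3$.

For (ii) we use the standard description of the tangent space to a similarity class [1]. The matrices commuting with $M_*$ form a space of dimension three, so the commutators $ZM_*-M_*Z$ form a space of dimension six. This space lies in $\ker d\chi$, and therefore equals it.

Write $Z$ as the sum of a skew-symmetric matrix and an upper triangular one. The commutator with the first lies in $\mathcal V$, because $M(QAQ^\top,Qv)=QM(A,v)Q^\top$ for orthogonal $Q$. The commutator with the second lies in $\mathcal N$. Thus $\mathcal V+\mathcal N$ contains $\ker d\chi$ and is mapped onto $\mathbb R^3$, which proves (ii). □

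From now on we use the basis of Lemma 2.2 as the coordinate basis, and we keep the names $A_*$ and $v_*$.

### 2.3 Two conjugate gradient steps

Fix integers $h\ge1$ and $q\ge h+1$. Split vectors into a scalar $t$-component and a $z$-component in $\mathbb R^{n-1}$. For $t>0$ consider data of the form

$$g=\begin{pmatrix}t^{h+1}G\\t^{h+q}y\end{pmatrix},\qquad H=\begin{pmatrix}t^h\kappa&t^{q-1}b^\top\\t^{q-1}b&A\end{pmatrix},\tag{2.2}$$

and put $v=-(Gb+Ay)/\kappa$.

Call a function of $(t,G,y,\kappa,b,A)$ *regular* if it extends analytically near every point with $t=0$, $G>0$, $\kappa>0$ and $v^\top Av>0$. We write $F\simeq F_0$ if $F$ is regular and equals $F_0$ at $t=0$.

**Lemma 2.3.** *The CG quantities for (2.2) satisfy*

$$t^{-3h-2}p_0^\top Hp_0\simeq\kappa G^2,\qquad t^{-2q}p_1^\top Hp_1\simeq v^\top Av,$$

$$t^{-q}r_1\simeq(0,v),\qquad t^{-q}r_2\simeq(0,R_A(v)),$$

$$t^{-1}s^{(j)}\simeq(-G/\kappa,0)\quad(j=1,2),\qquad t^{-q}s_z^{(2)}\simeq-y/\kappa-\alpha_A(v)v.$$

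*Proof.* We use $q\ge2$ and $2q-h-2\ge1$ throughout. Since

$$\|g\|^2=t^{2h+2}\big(G^2+t^{2q-2}\|y\|^2\big),\qquad g^\top Hg=t^{3h+2}\big(\kappa G^2+t^{2q-h-2}(2Gb^\top y+y^\top Ay)\big),$$

the first assertion holds and $t^h\alpha_0\simeq1/\kappa$. Hence

$$t^{-q}r_{1,z}=t^hy-t^h\alpha_0(Gb+Ay)\simeq v.$$

The identity $r_1^\top g=0$ gives $r_{1,t}=-t^{q-1}y^\top r_{1,z}/G$. Therefore $t^{-q}r_1\simeq(0,v)$.

The ratio $\|r_1\|^2/\|g\|^2$ is $t^{2q-2h-2}$ times a regular function. The components of its product with $t^{-q}g$ carry the powers $t^{q-h-1}$ and $t^{2q-h-2}$. Thus $t^{-q}p_1$ is regular and $t^{-q}p_{1,z}\simeq-v$.

Since $H\simeq\operatorname{diag}(0,A)$, it follows that

$$t^{-q}Hp_1\simeq(0,-Av),\qquad t^{-2q}p_1^\top Hp_1\simeq v^\top Av,\qquad\alpha_1\simeq\alpha_A(v).$$

Substitution in $r_2=r_1+\alpha_1Hp_1$, $s^{(1)}=-\alpha_0g$ and $s^{(2)}=s^{(1)}+\alpha_1p_1$ completes the proof. □

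## 3 The truncated Newton algorithm

We specify only what a method does when the inner iteration and the step are both fully successful. The rest is left free, so that one statement covers several methods.

**Algorithm 3.1 (Truncated Newton framework).**

**Step 0. Initialization.** *Choose $x_0$ and set $k=0$.*

**Step 1. Forcing term.** *Stop if $g_k=0$. Otherwise choose $\eta_k\in[0,1)$.*

**Step 2. Inner iteration.** *Apply CG to $H_ks=-g_k$. At the first $j$ with $\|r_j\|\le\eta_k\|g_k\|$, set $s_k=s^{(j)}$ and go to Step 3. If a direction with $p_j^\top H_kp_j\le0$ occurs earlier, go to Step 4.*

**Step 3. Unit step.** *If $f(x_k+s_k)\le m_k(x_k+s_k)$, set $x_{k+1}=x_k+s_k$, increase $k$ and go to Step 1.*

**Step 4. Any other action.** *Compute $x_{k+1}$ by an arbitrary rule, which may use backtracking, a filter or an exact eigenvector. Increase $k$ and go to Step 1.*

An iteration that ends in Step 3 is called *blind*. It meets no nonpositive curvature, and it reduces $f$ at least as much as predicted.

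**Remark 1.** Since $m_k(x_k+s_k)-f_k=\frac12g_k^\top s_k$, a blind step satisfies the Armijo condition for every constant $\mu\le\frac12$. Line search Newton–CG with unit trial step is therefore an instance of Algorithm 3.1. So are the methods of [3, 10], when both directions come from a Krylov solver that agrees with Step 2 while the curvatures are positive. On a blind iteration they have no negative curvature direction, and the step is accepted without help from the filter.

**Remark 2.** The norms of the CG iterates increase [21]. Hence the methods of [9, 21, 22] also take every blind step that is shorter than the trust-region radius. Their ratio of actual to predicted reduction is then at least one. We assume the usual rule that the radius is not reduced in this case.

## 4 Convergence analysis

We make the following assumptions.

**A1** $n\ge4$, and all computations are exact.

**A2** There are a rational number $\theta\ge0$ and constants $\eta,\epsilon_0>0$ such that

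$$0.9\,\eta\|g_k\|^\theta\le\eta_k\le1.1\,\eta\|g_k\|^\theta\qquad\text{whenever }0<\|g_k\|\le\epsilon_0.$$

Assumption A2 includes constant forcing terms in $(0,1)$ and the common choices $\min(\bar\eta,\|g_k\|^{1/2})$ and $\min(\bar\eta,\|g_k\|)$. The constructions depend on the forcing terms only through $\theta$, $\eta$ and $\epsilon_0$.

Choose an odd $h\ge1$ for which $q=(h+1)(1+\theta)$ is an integer. For $\theta=\frac12$ one can take $h=1$ and $q=3$. Put

$$\omega=\frac1{h+1},\qquad\rho=1-\omega,\qquad K=6(h+1),\qquad\|v_*\|=\frac87\eta.$$

We look for a polynomial in $x=(t,z)$ of the form

$$P(t,z)=\frac{t^{h+2}}{h+2}+t^{h+q}a(t)^\top\zeta+\frac12\zeta^\top A(t)\zeta,\qquad\zeta=z-t^q\gamma(t).\tag{4.1}$$

Here $a$ and $\gamma$ are polynomials with values in $\mathbb R^3\times\{0\}$. The polynomial $A$ has symmetric values in $\mathcal L$, with $A(0)=A_*$. The origin is a critical point with Hessian $\operatorname{diag}(0,A_*)$, so it is a strict saddle point.

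For $t>0$ we use the coordinates $(t,w)$ defined by $\zeta=t^{h+q}w$. Let $x^+=x+s^{(2)}$ be the result of two CG steps for $P$. Define $X$ and $Y$ by $t^+=tX$ and $\zeta^+=t^qY$. Then

$$t^+=tX(t,w),\qquad w^+=t^{-h}X(t,w)^{-h-q}\,Y(t,w).\tag{4.2}$$

**Lemma 4.1.** *The polynomials $a,\gamma,A$ can be chosen with the following properties. The derivatives of $P$ have the form (2.2), with $(G,\kappa,A,v)=(1,h+1,A_*,v_*)$ at $(t,w)=(0,0)$. The functions $X$ and $Y$ are analytic near $(0,0)$, $X=\rho+O(t)$, and*

$$Y(t,0)=O(t^K),\qquad\partial_wY(t,0)\in\mathcal N+O(t^K).\tag{4.3}$$

*Proof.* We first compute $X$ and $Y$. With $\varphi=t^{h+q}a$ and $\Gamma=t^q\gamma$,

$$\begin{aligned}
P_z&=\varphi+A\zeta,\qquad P_{zz}=A,\qquad P_{tz}=\varphi'+A'\zeta-A\Gamma',\\
P_t&=t^{h+1}+\varphi'^\top\zeta+\tfrac12\zeta^\top A'\zeta-\Gamma'^\top P_z,\\
P_{tt}&=(h+1)t^h+\varphi''^\top\zeta+\tfrac12\zeta^\top A''\zeta-2\Gamma'^\top(\varphi'+A'\zeta)-\Gamma''^\top P_z+\Gamma'^\top A\Gamma'.
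\end{aligned}$$

Let $e=q\gamma+t\gamma'$, so that $\Gamma'=t^{q-1}e$. Let $J=J(t)$ list the values of $(t\,d/dt)^i$ applied to $a,\gamma,A$, for $i=0,1,2$. Substituting $\zeta=t^{h+q}w$ gives (2.2) with

$$y=a+Aw,\qquad(G,\kappa,b)=(1,\ h+1,\ -Ae)+t\,\Pi(t,w,J),$$

where $\Pi$ is a polynomial map that depends only on $h$, $q$ and $n$.

Put $\tilde v=\omega A(e-a-Aw)$. This is the vector $v$ of Lemma 2.3 up to a multiple of $t$, and $-\omega y=-\omega e+A^{-1}\tilde v$. By definition,

$$X=1+t^{-1}s_t^{(2)},\qquad Y=\gamma(t)+t^hw+t^{-q}s_z^{(2)}-X^q\gamma(tX).\tag{4.4}$$

If $\tilde v(0,0)=v_*$, Lemma 2.3 therefore yields

$$\begin{aligned}
X&=\rho+tX_1(t,w,J),\\
Y&=\gamma(t)-X^q\gamma(tX)-\omega e+A^{-1}R_A(\tilde v)+tY_1(t,w,J).
\end{aligned}\tag{4.5}$$

The functions $X_1$ and $Y_1$ are analytic in the independent variables $(t,w,J)$ near $(0,0,J(0))$. The derivative of $A^{-1}R_A(\tilde v)$ in $w$ is $-\omega M(A,\tilde v)$.

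We now choose the coefficients one degree at a time. By Bernoulli's inequality,

$$\sigma_j:=1-\rho^{q+j}-\omega(q+j)<0\qquad(j\ge0).$$

Define $\gamma(0)$ by $\sigma_0\gamma(0)+A_*^{-1}R_{A_*}(v_*)=0$. Then define $a(0)$ by $\omega A_*(q\gamma(0)-a(0))=v_*$. This gives $\tilde v(0,0)=v_*$, $Y(0,0)=0$ and $\partial_wY(0,0)=-\omega M_*\in\mathcal N$. Thus (4.3) holds with exponent $1$.

Suppose that it holds with exponent $j\ge1$. The polynomial $P$ is invariant under orthogonal transformations of its last $n-4$ variables, and CG commutes with these transformations. Hence $Y(t,0)\in\mathbb R^3\times\{0\}$ and $\partial_wY(t,0)\in\mathcal L$.

Add $t^j(\delta a,\delta\gamma,\delta A)$ to $(a,\gamma,A)$. Then $J$ changes by a multiple of $t^j$, so $X$ and $tY_1$ change by analytic multiples of $t^{j+1}$. The coefficient of $t^j$ in $\tilde v(t,0)$ changes by

$$\delta v=\delta A\,A_*^{-1}v_*+\omega A_*\big((q+j)\delta\gamma-\delta a\big).\tag{4.6}$$

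By (4.5), the coefficients of $t^j$ in $\partial_wY(t,0)$ and in $Y(t,0)$ change, respectively, by

$$-\omega\,dM(\delta A,\delta v)\qquad\text{and}\qquad\sigma_j\delta\gamma+dE(\delta A,\delta v).$$

Here $E(A,v)=A^{-1}R_A(v)$, and the differentials are taken at $(A_*,v_*)$. Lower coefficients do not change.

By Lemma 2.2(ii), we can choose an admissible $(\delta A,\delta v)$ that brings the first coefficient into $\mathcal N$. Since $\sigma_j\ne0$, we can next choose $\delta\gamma$ to make the second coefficient zero. Finally, (4.6) determines $\delta a$. Now (4.3) holds with exponent $j+1$, and induction completes the proof. □

Fix this polynomial $P$, and put $D=K+h+q$. Let

$$\nu_1=3(h+1),\qquad\nu_2=4(h+1),\qquad\nu_i=5(h+1)\quad(i\ge3),$$

and define

$$U=\big\{(t,\ t^q\gamma(t)+t^{h+q}w):\ 0<t<t_0,\ |w_i|<t^{\nu_i}\text{ for all }i\big\}.$$

This is a nonempty open set with the origin on its boundary.

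**Theorem 4.2.** *Suppose that A1–A2 hold. For every sufficiently small $t_0>0$ the following is true. If $f\in C^2$ satisfies*

$$\|\nabla^i(f-P)(x)\|\le\|x\|^D\qquad(x\in U,\ i=0,1,2),\tag{4.7}$$

*then from every $x_0\in U$ all iterations of Algorithm 3.1 are blind, the iterates stay in $U$, and $x_k\to0$.*

*In particular, for every smooth $f$ with the same Taylor polynomial of degree $D+2$ at the origin as $P$, the origin is a strict saddle point that attracts a nonempty open set.*

*Proof.* Let $x\in U$. All constants below are independent of $x$ and $f$. Since $\|x\|\le2t$ for small $t_0$, replacing $P$ by $f$ changes the data $(G,y,\kappa,b,A)$ in (2.2) by $O(t^K)$.

Lemma 2.3 shows that $p_0$ and $p_1$ have positive curvature. Together with (2.1), it gives

$$\|r_1\|=\tfrac87\eta t^q(1+O(t)),\qquad\|r_2\|=\tfrac67\eta t^q(1+O(t)),\qquad\|g\|^{1+\theta}=t^q(1+O(t)).$$

Since $\frac67<0.9$ and $1.1<\frac87$, assumption A2 implies that CG stops exactly at $j=2$.

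Regular functions are locally Lipschitz. By (4.4), the values of $X$ and $Y$ for $f$ therefore differ by $O(t^K)$ from those for $P$. On $U$ we also have $\|w\|^2=O(t^K)$. Lemma 4.1 now gives

$$X=\rho+O(t),\qquad Y=N(t)w+O(t^K),$$

where $N(t)\in\mathcal N$ is bounded. The triangular form of $N(t)$ yields

$$Y_1=O(t^{\nu_2}),\qquad Y_2=O(t^{\nu_3}),\qquad Y_i=O(t^K)\quad(i\ge3),$$

where the subscripts now denote components. In each case $Y_i=O(t^{\nu_i+h+1})$. By (4.2), $w_i^+=O(t^{\nu_i+1})$.

For small $t_0$ we have $\rho t/2\le t^+\le(1+\rho)t/2$, and hence $|w_i^+|<(t^+)^{\nu_i}$. Thus $x^+\in U$.

It remains to check the test in Step 3. On $U$ we have $f=t^{h+2}/(h+2)+O(t^{h+3})$. The step satisfies $s_t=-\omega t+O(t^2)$ and $s_z=O(t^q)$. Since $2q\ge h+3$,

$$f(x^+)-f(x)-g^\top s-\tfrac12s^\top Hs=t^{h+2}\left[\frac{(1-\omega)^{h+2}-1}{h+2}+\omega-\frac{h+1}2\omega^2\right]+O(t^{h+3}).\tag{4.8}$$

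The bracket is the remainder of the quadratic Taylor expansion of $t^{h+2}/(h+2)$ at $1$, evaluated at $1-\omega$. It is negative, because the third derivative is positive on $(0,1)$. The iteration is therefore blind.

By induction all iterations are blind, and $t_k\to0$ geometrically. For the last assertion, Taylor's theorem gives (4.7) when $t_0$ is small. □

The set $U$ is thin. Because it is open, and because (4.7) leaves room for approximation, a polynomial can send a large set into it. The first step below adapts the landing device of [18, Remark 6].

**Theorem 4.3.** *Suppose that A1–A2 hold, and let $0<\delta<R$. There is a coercive polynomial $f$ on $\mathbb R^n$ with the following properties.*

(i) *It has exactly two critical points: a singular strict saddle point at the origin, and a global minimizer with positive definite Hessian.*

(ii) *From every $x_0$ with $\delta\le\|x_0\|\le R$, all iterations of Algorithm 3.1 are blind, all steps are shorter than $2R$, and $x_k\to0$.*

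(iii) *For every sufficiently small fixed step-length, gradient descent converges to the global minimizer from almost every such $x_0$.*

*Proof.* We build a smooth function and then approximate it.

*The local form of $P$.* With $\tilde\zeta=\zeta+t^{h+q}A^{-1}a$,

$$P=\frac{t^{h+2}}{h+2}-\frac12t^{2h+2q}a^\top A^{-1}a+\frac12\tilde\zeta^\top A(t)\tilde\zeta.$$

The first two terms equal $t^{h+2}$ times a positive smooth function of $t$. Near $t=0$, the matrix $A(t)$ is smoothly congruent to $\operatorname{diag}(-2,2,\dots,2)$. Hence, in suitable smooth coordinates near the origin,

$$P=\xi_1^{h+2}-\xi_2^2+\xi_3^2+\dots+\xi_n^2.\tag{4.9}$$

In particular, $\|\nabla P(x)\|\ge c\|x\|^{h+1}$ near the origin for some $c>0$.

*A smooth function with two critical points.* Since $h+1$ is even, there is a smooth $W$ on $[0,\infty)$ such that:

- $W'=0$ near $0$, and $W'(r)=r$ for large $r$;
- $W'>-1$ except at $r=1$, near which $W'(r)=-1+(r-1)^{h+1}$;
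- $W'=1$ at exactly one point $\bar r$, and $W''(\bar r)>0$.

For $u\in\mathbb R^n$ and $r=(u_1^2+u_2^2)^{1/2}$, put

$$F_1(u)=W(r)+u_1+\tfrac12\sum_{i\ge3}u_i^2.$$

Its critical points are $e_1$ and $-\bar re_1$. At the second, the Hessian is $\operatorname{diag}(W''(\bar r),1/\bar r,1,\dots,1)$. Near the first,

$$F_1=F_1(e_1)+\frac{(r-1)^{h+2}}{h+2}-\frac{u_2^2}{r+u_1}+\frac12\sum_{i\ge3}u_i^2,$$

which also has the form (4.9), up to a constant.

Thus $P=F_1\circ\Phi-F_1(e_1)$ near $0$ for a local diffeomorphism $\Phi$. Changing the sign of $\xi_2$ if necessary, we may assume that $\Phi$ preserves orientation. By the disc theorem [13, Chapter 8], an orientation-preserving embedding of a closed ball in $\mathbb R^n$ extends to a diffeomorphism of $\mathbb R^n$ that is the identity outside a compact set. We obtain a smooth $F_2$ that equals $P$ near $0$ and has exactly one other critical point, a nonsingular minimizer. Its radial derivative is positive for $\|x\|\ge R_1$, for some $R_1$.

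*Making it quadratic outside a small ball.* Put

$$F_3=(1-\chi(\|x\|))F_2+\psi(\|x\|).$$

Here $\chi$ is a smooth cutoff, equal to $0$ on $[0,R_1+1]$ and to $1$ on $[R_1+2,\infty)$. The function $\psi$ is smooth, nondecreasing and zero on $[0,R_1]$, and $\psi'$ is a large constant on $[R_1+1,\infty)$. For a large enough constant, the radial derivative of $F_3$ is positive for $\|x\|\ge R_1$.

Take $C_0>\psi(R_1+2)$. Choose a smooth $\varrho$ with $\varrho'>0$, such that $\varrho(r)=r$ near $0$ and $\varrho(r)=\psi^{-1}(r^2/2+C_0)$ for $r\ge\delta/2$. Then

$$F_4(x)=F_3\big(\varrho(\|x\|)\,x/\|x\|\big)$$

equals $P$ near $0$ and equals $\frac12\|x\|^2+C_0$ for $\|x\|\ge\delta/2$. It still has exactly two critical points.

Let $B_0$ be a ball about $0$, of radius less than $\min(1,\delta/2)$, on which $F_4=P$ and $\|\nabla P(x)\|>\|x\|^D$ for $x\ne0$. Fix $t_0$ so that Theorem 4.2 holds and $U\subset B_0$.

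Let $\chi_1$ be a smooth cutoff, equal to $0$ on $[0,\delta/2]$ and to $1$ on $[3\delta/4,\infty)$. Choose $\hat x\in U$ so close to $0$ that

$$F_5(x)=F_4(x)-\chi_1(\|x\|)\,\hat x^\top x$$

has positive radial derivative for $\|x\|\ge\delta/2$, and that $P(\hat x)<C_1:=C_0-\frac12\|\hat x\|^2$. Then

$$F_5(x)=\tfrac12\|x-\hat x\|^2+C_1\qquad(\|x\|\ge3\delta/4).\tag{4.10}$$

*Polynomial approximation.* Polynomials are dense in $C^{D+2}$ on the ball $\|x\|\le3R$. Let $Q$ approximate $F_5$ there. After a correspondingly small correction, $Q$ has the same Taylor polynomial of degree $D+1$ at $0$ as $P$. Put

$$f(x)=Q(x)+\big(\|x\|/(2R)\big)^{2N}.$$

As $N\to\infty$, the added term tends to zero in $C^{D+2}$ on $\|x\|\le R$. Its radial derivative is nonnegative, and for large $N$ it exceeds $\|\nabla Q\|$ on $\|x\|\ge3R$. On $R\le\|x\|\le3R$, the radial derivative of $Q$ is already positive.

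We can therefore make $f$ coercive, free of critical points in $\|x\|\ge R$, and arbitrarily close to $F_5$ in $C^{D+2}$ on $\|x\|\le R$. Its Taylor polynomial of degree $D+1$ at $0$ is still that of $P$.

For a close enough approximation, Taylor's theorem gives the inequalities (4.7) on all of $B_0$. The origin is then the only critical point in $B_0$. By $C^2$ closeness there is exactly one more, and its Hessian is positive definite. Coercivity makes it the global minimizer. This proves (i).

On the shell, (4.10) shows that $H$ is uniformly close to $I$ and $g$ to $x-\hat x$. Hence CG meets only positive curvature, and it stops at some $j\ge1$. Its minimizing property gives, in the energy norm,

$$\|s^{(j)}+H^{-1}g\|_H\le\|-g+H^{-1}g\|_H.$$

As the approximation improves, $x_0+s_0\to\hat x$, $f(x_0+s_0)\to P(\hat x)$ and $m_0(x_0+s_0)\to C_1$, uniformly on the shell. For a close enough approximation, the first iteration is therefore blind and $x_1\in U$. Theorem 4.2 applies from then on. The bound on the steps follows from $U\subset B_0$. This proves (ii).

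For (iii), let $\Omega$ be a compact level set containing the shell. Multiply $f$ by a smooth compactly supported cutoff that equals one within distance $2$ of $\Omega$. The product has an $L$-Lipschitz gradient for some $L$.

Take a step-length $\alpha<1/L$ with $\alpha\max_\Omega\|g\|\le1$. Gradient descent then stays in $\Omega$ and decreases $f$ by at least $\alpha\|g_k\|^2/2$ per step. The gradients and steps tend to zero, so the iterates converge to one of the two critical points. For a $C^2$ function with $L$-Lipschitz gradient and $0<\alpha<1/L$, the starting points that lead to a strict saddle point form a null set [15]. This proves (iii). □

**Remark 3.** Given any probability distribution for $x_0$, place the origin at a point of mass zero. A suitable shell then has probability as close to one as we wish. On that shell the methods of Remark 1 converge to the saddle point, for all values of their line search and filter parameters with $\mu\le\frac12$. The methods of Remark 2 do so if their initial radius is at least $2R$. For any positive initial radius, they do so on $U$ with $t_0$ small.

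**Remark 4.** Along these runs $\lambda_{\min}(H_k)\to1-3\sqrt2/4<-0.06$. The stopping rule of [3], which asks for a small gradient and no detected nonconvexity, is nevertheless met for every positive tolerance. The theorems of [3] are not contradicted, since they assume (1.3). Our result shows that the truncated Krylov iteration does not supply that assumption, even from a random start.

## 5 Two safeguards that do not remove the attraction

### 5.1 Gradient-related directions

In Section 4 the angle between $s_k$ and $-g_k$ tends to zero, but $\|s_k\|/\|g_k\|$ is unbounded. To enforce the length bound in (1.2), replace $s_k$ by

$$\bar s_k=\min\left(1,\frac{c_2\|g_k\|}{\|s_k\|}\right)s_k.\tag{5.1}$$

Replace also the test in Step 3 by the Armijo condition $f(x_k+\bar s_k)\le f_k+\mu g_k^\top\bar s_k$. The attraction then needs no tuning of higher coefficients.

**Theorem 5.1.** *Suppose that A1–A2 hold with $\theta=\frac12$. Let $0<c_1<c_2$ and $0<\mu<1$. There are a nonsingular indefinite symmetric matrix $A$ and a vector $k$ for which the quartic*

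$$P_4(t,z)=\frac{t^3}3+\frac12\left(z-\frac{t^2}2k\right)^\top A\left(z-\frac{t^2}2k\right)$$

*has the following property. Let $f$ be smooth, with $g(0)=0$ and $\det H(0)=0$, and with second and third derivatives at $0$ sufficiently close to those of $P_4$. Then $0$ is a strict saddle point, and the method with (5.1) converges to it from a nonempty open set. Along these runs CG meets only positive curvature, and the directions satisfy (1.2) and are accepted with unit step-length.*

*Proof.* We first find the limiting dynamics for a smooth $f$ with $g(0)=0$ and a simple zero eigenvalue of $H(0)$.

Near $0$ choose a smooth orthogonal matrix $[u(x),V(x)]$ with $Hu=\lambda u$ and $\lambda(0)=0$. Write $\partial$ for differentiation in $x$. At the origin put

$$A=V^\top HV,\qquad T=\tfrac12\nabla^3f[u,u,u],\qquad k=V^\top\partial u[u],$$

and assume $T>0$. Differentiating $Hu=\lambda u$ at $0$ gives

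$$\partial\lambda[u]=2T,\qquad V^\top\nabla^3f[u,u]=-Ak.\tag{5.2}$$

For $P_4$ we have $T=1$, and these $A$ and $k$ are the ones in its formula.

The functions $t=u(0)^\top x$ and $y=V(x)^\top g(x)$ are local coordinates, because $\partial y(0)=AV(0)^\top$. On the curve $y=0$ we have $x=tu(0)+O(t^2)$ and $\lambda=2Tt+O(t^2)$. On that curve $g$ is parallel to $u$, so $\partial(u^\top g)=\lambda u^\top$. Integration gives $u^\top g=Tt^2+O(t^3)$. These expansions remain valid for $y=t^4w$ with $w$ bounded.

In the frame $[u(x),V(x)]$, the gradient and Hessian therefore have the form (2.2) with $h=1$ and $q=3$. Up to $O(t)$, the data are $(T,w,2T,0,A)$. Put $v=-Aw/(2T)$, and restrict $w$ to a compact set on which

$$v^\top Av>0,\qquad\|R_A(v)\|<0.9\,\eta T^{3/2},\qquad\|v\|>1.1\,\eta T^{3/2}.\tag{5.3}$$

By Lemma 2.3, for small $t>0$ CG stops after two steps of positive curvature, with

$$u^\top s=-t/2+O(t^2),\qquad V^\top s=t^3A^{-1}R_A(v)+O(t^4).$$

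The factor in (5.1) is $2c_2Tt+O(t^2)$. Hence

$$u^\top\bar s=-c_2Tt^2+O(t^3),\qquad V^\top H\bar s=-c_2t^4R_A(Aw)+O(t^5).$$

It follows that $g^\top\bar s=-c_2\|g\|^2(1+O(t))$ and $f(x+\bar s)-f(x)=g^\top\bar s+O(t^5)$. Thus (1.2) and the Armijo condition hold for small $t$.

Next we expand $y(x+\bar s)$. Differentiating $V^\top u=0$ gives

$$\partial y[\bar s]=V^\top H\bar s-(u^\top g)\,V^\top\partial u[\bar s]+O(t^6)=t^4\big(-c_2R_A(Aw)+c_2T^2k\big)+O(t^5).$$

Since $g(0)=0$ and $H(0)u(0)=0$, equation (5.2) gives $\partial^2y(0)[u,u]=-Ak$. The quadratic term of the expansion is therefore $-\frac12c_2^2T^2t^4Ak+O(t^5)$, and the remainder is $O(t^6)$. We obtain

$$t^+=t-c_2Tt^2+O(t^3),\qquad w^+=\Psi(w)+O(t),\tag{5.4}$$

where

$$\Psi(w)=w-c_2R_A(Aw)+c_2T^2\left(I-\tfrac{c_2}2A\right)k.$$

The derivative $\Psi'(w)=I-c_2R_A'(v)A$ is similar to $I-c_2M(A,v)$.

We now choose $P_4$. Take $A=A_\varepsilon$ from Lemma 2.2(iii), with $\varepsilon<1/c_2$ small. If necessary, multiply $A$ by a scalar near one, so that $I-c_2A/2$ is nonsingular. This leaves $R_A$ unchanged and multiplies $M$ by the same scalar. Put

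$$w_*=-2A^{-1}v_*,\qquad k=\left(I-\tfrac{c_2}2A\right)^{-1}R_A(Aw_*).$$

Then $\Psi(w_*)=w_*$, and $\Psi'(w_*)$ has spectral radius less than one. By (2.1) and $\|v_*\|=\frac87\eta$, the inequalities (5.3) hold at $w_*$.

For $f$ as in the theorem, the frame can be chosen so that $(A,T,k)$ is close to its value for $P_4$. Then $A$ is still indefinite. By the implicit function theorem, $\Psi$ still has a fixed point that satisfies (5.3) and at which $\Psi'$ has spectral radius less than one.

In a suitable norm, $\Psi$ maps a small open ball $\mathcal B$ about that point into a strictly smaller concentric ball. By (5.4), the open set $\{0<t<t_0,\ w\in\mathcal B\}$ is invariant for small $t_0$. On it $t$ decreases to zero, so the iterates converge to the origin. □

Adding $\|x\|^6$ to $P_4$ makes all level sets compact and leaves the theorem applicable. The smoothness and level set assumptions of [3] and condition (1.2) then all hold along these runs.

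The example also persists in one-parameter families. For the family $P_4+\tau t$, the system $g=0$, $\det H=0$ has a nonsingular Jacobian in $(x,\tau)$ at the origin. Every sufficiently close smooth family therefore has a member to which Theorem 5.1 applies after a translation.

### 5.2 Cubic regularization

Fix $\sigma>0$ and $\kappa_s\in(0,1)$. Following [2], let $s^{[j]}$ be a global minimizer of

$$C(s)=f_k+g_k^\top s+\tfrac12s^\top H_ks+\tfrac\sigma3\|s\|^3$$

on $\operatorname{span}\{g_k,\dots,H_k^{j-1}g_k\}$. Take the first $j\ge1$ with

$$\|\nabla C(s^{[j]})\|\le\kappa_s\min(1,\|s^{[j]}\|)\,\|g_k\|,\tag{5.5}$$

and put $x_{k+1}=x_k+s^{[j]}$.

**Theorem 5.2.** *Suppose that A1 holds. For each fixed $\sigma$ and $\kappa_s$, there is a polynomial with a singular strict saddle point to which this iteration converges from a nonempty open set. Along these runs $f(x_{k+1})\le C(s^{[j]})$, and $H_k$ is positive definite on every Krylov space used.*

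*Proof.* Take $h=1$ and $q=3$. By [2, Theorem 3.1], a vector $s$ is the unique global minimizer of $C$ on a subspace if two conditions hold with $\lambda=\sigma\|s\|$. It must solve the projection of $(H+\lambda I)s=-g$ onto the subspace, and $H+\lambda I$ must be positive definite there.

Shifts do not change Krylov spaces. We may therefore compute $s^{[j]}$ by CG for the shifted matrix, and $\nabla C(s^{[j]})$ is the corresponding residual.

Write $\lambda=t\Lambda$. In (2.2) the shift replaces $(\kappa,A)$ by $(\kappa+\Lambda,A+t\Lambda I)$. For $j=1,2$, Lemma 2.3 shows that the equation $\Lambda=\sigma\|t^{-1}s^{(j)}\|$ is analytic and reduces at $t=0$ to $\Lambda=\sigma G/(\kappa+\Lambda)$. Its positive root is simple, so it continues analytically in $t$ and the data. Let $\Lambda_0$ be this root for $G=1$ and $\kappa=2$.

It follows that (4.5) holds for $s^{[2]}$ with $\omega=1/(2+\Lambda_0)$ and $\rho=1-\omega$. The choice of coefficients in Lemma 4.1, the invariance of $U$ and the sign in (4.8) use only $0<\omega<1$.

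For $j=1,2$, the right-hand side of (5.5) is $\kappa_s\omega t^3(1+O(t))$. Taking $\|v_*\|=\frac87\kappa_s\omega$ thus makes (5.5) fail for $j=1$ and hold for $j=2$. The proof of Theorem 4.2 now gives convergence from $U$, and (4.8) gives the inequality for $f$.

Without the shift, the limiting vector $v$ is only multiplied by a positive constant. Lemma 2.3 therefore shows that $H$ itself is positive definite on the second Krylov space. □

## 6 Conclusions

The almost-everywhere avoidance theorem for gradient descent does not extend to truncated Newton methods. Under A1–A2 it fails for a polynomial whose only critical points are a strict saddle point and the global minimizer. Every step passes the standard acceptance tests, so a filter, a trust region or a negative curvature line search is never activated. A guarantee for all smooth objectives needs an additional ingredient, such as the separate eigenvalue computation of [20] or the sustained perturbations of [8, 14].

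The results have three limits. First, all our saddle points are singular, so they say nothing about generic objectives. Second, the attracting sets narrow towards the saddle point, and rounding errors may eventually expel the iterates. Third, we have not treated solvers that alter the CG iteration when a positive curvature falls below a fixed threshold. We do not know whether dimension four is the smallest possible.
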